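# The Capacity of Jamming-Based Communication over Slotted ALOHA with Small Attempt Probabilities or Many Users

Claude

*Autonomous unpublished manuscript*

### Abstract

Two illegitimate users signal to each other by jamming the packets of $n\ge2$ buffered slotted ALOHA users, whose queues must remain stable. The legitimate users have Bernoulli arrivals, a common attempt probability $p$ and a common load $\alpha\in(0,1)$. Bhadra, Bodas, Shakkottai and Vishwanath bounded the capacity of this channel. We determine it in closed form whenever an explicit inequality in $(n,p,\alpha)$ holds. This covers every load if $p\le 1/(2n)$, and all sufficiently high loads if $p\le1/(n+1)$.

When the illegitimate users observe the queue lengths and share randomness, we give a variational formula for the capacity at all parameters, and show that the inequality is also necessary for the closed form. We also prove a single-letter upper bound for all parameters. Its gap to the capacity without side information vanishes as $n\to\infty$, uniformly over all $p$ and over loads bounded away from one.

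## I. INTRODUCTION

The users of a slotted ALOHA system expect some of their packets to collide. An intruder can therefore destroy selected packets, and an accomplice can read a message from the pattern of collisions. Each destroyed packet stays in its queue, so the intruder changes the future noise of her own channel, and too much jamming makes the queues unstable. We study the largest rate at which she can communicate while the queues remain stable.

Bhadra, Bodas, Shakkottai and Vishwanath [1] posed this problem. Their main results [1, Theorems 4 and 5] are upper bounds, obtained from a virtual channel whose queues do not react to the transmitter. The agreement they report between upper and lower bounds is that both vanish as the load tends to one. They do not determine the capacity at any load, and we know of no later work that does.

Several related channels are better understood. Timing channels through queues were studied by Anantharam and Verdú [2] and by Giles and Hajek [3]. Ghassami and Kiyavash [4] found the capacity of a covert channel through a deterministic first-come-first-served scheduler under a stability constraint, and round robin schedulers are treated in [5]. Our first coding scheme shares with [4] the idea of maintaining a backlog.

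For random access, Dogu and Ephremides [6] designed covert protocols based on splitting algorithms. Sheikholeslami, Ghaderi and Goeckel [7] studied covert traffic in multi-channel ALOHA against a statistical detector, which is a different constraint from stability.

*A. Main Contributions*

- We prove a single-letter upper bound $U$ for all $n,p,\alpha$. It holds even with feedback, shared randomness and knowledge of the queue lengths. For that informed model we also obtain an exact variational formula (Theorem 3).

- Let $a_n=1-(1-p)^n$ and $r_n=np(1-p)^{n-1}/a_n$, and let $h$ be the binary entropy. Under the explicit condition (7), the capacity with or without side information is
$$a_n\,[\,h(\alpha r_n)-\alpha h(r_n)\,].$$
The condition holds at every load when $p\le1/(2n)$. It is necessary as well as sufficient in the informed model (Theorem 4).

- We show that $U$ is asymptotically achievable without side information as $n\to\infty$, uniformly over all $p$ and over loads bounded away from one (Theorem 5). This includes the range in which the closed form fails.

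As in [1], the converse reveals the queue lengths to the receiver. We then use a conservation law: under every stable strategy, successful packets leave at exactly the arrival rate. One Lagrange multiplier for this constraint removes the unknown queue distribution from the bound.

Section II describes the model. Section III gives achievable rates, and Section IV gives the upper bound and the exact capacity. Section V treats many users. Two calculus lemmas are proved in the Appendix.

## II. SYSTEM MODEL

We use the system of [1]. Fix $n\ge2$ and $p,\alpha\in(0,1)$, and put $\hat p=1-p$. The $n$ queues start empty and receive independent Bernoulli arrivals of rate $\lambda=\alpha p\hat p^{\,n-1}$ at the end of each slot. Write $Q(t)$ for the queue vector at the start of slot $t$, $|Q(t)|$ for its sum, and $K_t=K(Q(t))$ for the number of nonempty queues. Each nonempty queue attempts independently with probability $p$.

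A slot is *active* if somebody attempts. The transmitter, Alice, senses which slots are active. From her message and her past observations she chooses $X_t\in\{0,1\}$, and she jams slot $t$ if it is active and $X_t=1$. The receiver, Bob, sees $Y_t\in\{\text{idle},\text{success},\text{collision}\}$. A success occurs, and a packet leaves, exactly when one user attempts and $X_t=0$.

A *scheme* sends one of $M$ equally likely messages in each block of $T$ slots, the messages being independent. Its rate is $(\log M)/T$. Its error is the upper limit of the running average of the block error probabilities. Following [1, Eq. (3)], it is *stable* if the empirical distribution of $Q(1),\dots,Q(t)$ converges almost surely to a probability measure.

The *hidden capacity* $C$ is the supremum of the rates attainable by stable schemes with arbitrarily small error. The *informed capacity* $C^+\ge C$ is defined in the same way, except that both parties also observe the queue vectors and outputs causally and share a random key. These are operational definitions, whereas [1] works with mutual information. Our converse bounds the mutual information between the messages and all of Bob's observations. Logarithms are natural.

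Stability implies
$$\mathbb E|Q(t)|/t\to0. \tag{1}$$
Indeed, $|Q(t)|\ge\epsilon t$ forces $|Q|\ge\epsilon t/2$ during the preceding $\lfloor\epsilon t/(2n)\rfloor$ slots. This cannot happen infinitely often when the empirical distributions are tight. Bounded convergence gives (1).

To verify stability we use a standard drift criterion (cf. [8]).

*Lemma 1:* Group the slots into frames of length $m$. Suppose that, whatever the history and the messages, the expected change of $Q_i$ over a frame is at most $-c<0$ when the frame starts with $Q_i\ge m$. Then $\sup_t\mathbb E|Q(t)|$ is bounded in terms of $n,m,c$ alone.

Suppose also that Alice restarts the same rule in each block of a fixed number of frames, and that the chain sampled at block boundaries can reach $0$ from every state. Then this chain has a unique stationary law, that law has finite mean, and the scheme is stable.

**Proof:** A frame changes $Q_i$ by at most $m$. For small $\zeta>0$, the conditional mean of $e^{\zeta Q_i}$ after the frame is therefore at most $(1-\zeta c/2)e^{\zeta Q_i}+e^{2\zeta m}$. This gives the uniform bound. The bound makes the class of $0$ positive recurrent with finite stationary mean, and the ergodic theorem gives stability. ∎

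The reachability condition holds in all our schemes, because from a nonempty state each frame has positive probability of containing a departure and no arrival.

## III. ACHIEVABLE RATES FOR THE HIDDEN CHANNEL

*A. The Channel in One Slot*

For $1\le k\le n$ let
$$a_k=1-\hat p^{\,k},\qquad s_k=kp\hat p^{\,k-1},\qquad r_k=s_k/a_k .$$
When $k$ queues are nonempty, $a_k$ is the probability of an active slot and $s_k$ that of a single attempt. The total arrival rate is $\mu=n\lambda=\alpha s_n$.

If $\mathbb P(X=1)=q$, the success probability is $x=(1-q)s_k$. With $\psi(r)=h(r)/r$, the mutual information $I(X;Y)$ equals
$$f_k(x)=a_kh(x/a_k)-x\,\psi(r_k),\qquad 0\le x\le s_k. \tag{2}$$
This function is nonnegative and strictly concave. We put $s_0=f_0(0)=0$.

*B. Coding with Saturated Queues*

*Theorem 1:* For all $n,p,\alpha$,
$$C\ge F:=f_n(\mu)=a_n[h(\alpha r_n)-\alpha h(r_n)].$$

**Proof:** Fix $R<F$ and consider the memoryless channel with $k=n$. Random coding with $\mathbb P(X=0)=\alpha$, followed by expurgation, gives codes of length $N$, rate at least $R$ and vanishing maximal error, in which every prefix of length $t$ has between $\alpha t-N^{2/3}$ and $\alpha t+N^{2/3}$ zeros.

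Each block consists of $\lceil N^{3/4}\rceil$ ones, a codeword, and $\lceil N^{7/8}\rceil$ zeros. Its length is $T=N+o(N)$, and for large $N$ it contains more than $\alpha T$ zeros. At each zero, a nonempty queue is served with probability at least $p\hat p^{\,n-1}=\lambda/\alpha$. Lemma 1 gives stability.

As in the dominant-system method [9], let empty users also toss their attempt coins. Counting from the start of the block, let $Z_i$ be the number of arrivals to user $i$ minus the number of slots in which $X=0$ and only the coin of $i$ shows an attempt. Throughout the codeword, $\mathbb EZ_i\ge\lambda N^{3/4}-N^{2/3}$.

By Hoeffding's inequality, all the $Z_i$ stay positive throughout the codeword, except with probability at most $nNe^{-c\sqrt N}$ for some $c>0$. Since $Q_i\ge Z_i$, Bob then sees exactly the output of the memoryless channel. The error thus vanishes uniformly in the state at the start of the block. ∎

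*C. Coding with Side Information*

A *policy* assigns a success probability $\xi(Q)\in(0,s_{K(Q)}]$ to each $Q\neq0$, with $\xi(0)=0$. Choosing $X=0$ with probability $\xi(Q)/s_{K(Q)}$ makes $Q(t)$ an irreducible aperiodic Markov chain. Call the policy stable if this chain has a stationary law $\pi_\xi$, and then put
$$R(\xi)=\sum_Q\pi_\xi(Q)f_{K(Q)}(\xi(Q)).$$

*Theorem 2:* Every stable policy satisfies $C^+\ge R(\xi)$.

**Proof:** The key supplies independent uniform variables $\zeta_t(w)\in[0,1]$, one for each slot $t$ and message $w$. Put $X_t(w)=0$ exactly when $\zeta_t(w)s_{K_t}\le\xi(Q(t))$. The queues then follow the chain above, so the scheme is stable.

For each message, Bob computes over the block the product
$$\prod_t\frac{\mathbb P(Y_t\mid X_t(w),K_t)}{\mathbb P(Y_t\mid Q(t))}.$$
For the true message, the ergodic theorem shows that it exceeds $e^{T(R(\xi)-\eta)}$ with stationary probability tending to one. For any other message, its conditional mean given the outputs and queue vectors is one. Markov's inequality and a union bound show that threshold decoding achieves the rate $R(\xi)-2\eta$. ∎

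## IV. UPPER BOUND AND EXACT HIDDEN CAPACITY

*A. The Upper Bound*

For $\theta\in\mathbb R$ define
$$g_k(\theta)=\max_{0\le x\le s_k}\{f_k(x)+\theta x\},\qquad U=\inf_\theta\Big\{\max_{1\le k\le n}g_k(\theta)-\theta\mu\Big\}. \tag{3}$$
Let $L(y)=-y^{-1}\log(1-y)$, which increases from $L(0)=1$ to $L(1)=\infty$. Differentiating (2) shows that the maximum defining $g_k$ is attained at $x=a_ky_k$, where
$$y_k=\min\Big\{r_k,\frac1{1+e^{\psi(r_k)-\theta}}\Big\},\qquad
g_k(\theta)=\begin{cases}a_k\log(1+e^{\theta-\psi(r_k)}),&\theta\le L(r_k),\\ \theta s_k,&\theta\ge L(r_k).\end{cases} \tag{4}$$

*Theorem 3:* For all $n,p,\alpha$,
$$F\le C\le C^+=\sup_{\xi\text{ stable}}R(\xi)\le U.$$

**Proof:** Take a stable informed scheme. Let $N$ be a multiple of its block length, and let $W$ be the messages of the first $N$ slots. Let $H_t$ consist of the key, $Y_1,\dots,Y_{t-1}$ and $Q(1),\dots,Q(t)$. Put $x_t=\mathbb P(Y_t=\text{success}\mid H_t)$.

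Given $H_t$ and $Y_t$, the vector $Q(t+1)$ is independent of $W$. This is because the arrivals are fresh, and a departing packet belongs to a uniformly chosen nonempty queue. Given $H_t$ and $X_t$, the output $Y_t$ is independent of $W$. Hence
$$I(W;H_{N+1})=\sum_{t\le N}I(W;Y_t\mid H_t)\le\sum_{t\le N}I(X_t;Y_t\mid H_t)=\sum_{t\le N}\mathbb Ef_{K_t}(x_t). \tag{5}$$
Conservation of packets and (1) give
$$\sum_{t\le N}\mathbb Ex_t=N\mu-\mathbb E|Q(N+1)|=N\mu-o(N). \tag{6}$$
Since $f_{K_t}(x_t)\le\max_kg_k(\theta)-\theta x_t$ for every $\theta$, the right side of (5) is at most $NU+o(N)$. If the scheme has rate $R$ and error $\epsilon$, Fano's inequality bounds the left side below by $N[(1-\epsilon)R-h(\epsilon)]-o(N)$. Thus $C^+\le U$.

For the variational formula we use occupation measures, as in constrained Markov decision theory [10]. Put
$$\pi_N(Q)=\frac1N\sum_{t\le N}\mathbb P(Q(t)=Q),\qquad J_N(Q)=\frac1N\sum_{t\le N}\mathbb E[x_t;\,Q(t)=Q].$$
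By stability, $\pi_N$ converges pointwise, and hence in total variation, to a probability measure $\pi$. Along a subsequence, $J_N\to J$ pointwise. By concavity, the right side of (5), divided by $N$, has upper limit along this subsequence at most
$$R_0=\sum_Q\pi(Q)f_{K(Q)}\big(J(Q)/\pi(Q)\big).$$

The law of $Q(t+1)$ given $H_t$ is affine in $x_t$, with coefficients determined by $Q(t)$. Each state has finitely many predecessors. So $(\pi,J)$ satisfies the balance equations, which are linear in this pair.

The unjammed system is stable by Lemma 1. Let $(\bar\pi,\bar J)$ be its pair. For $0<\eta<1$,
$$\xi=\frac{(1-\eta)J+\eta\bar J}{(1-\eta)\pi+\eta\bar\pi}$$
is a policy with stationary law $(1-\eta)\pi+\eta\bar\pi$. Concavity and $f_k\ge0$ give $R(\xi)\ge(1-\eta)R_0$. Hence $C^+\le\sup_\xi R(\xi)$, and Theorems 1 and 2 supply the remaining inequalities. ∎

*B. When the Bounds Coincide*

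The next lemma, proved in the Appendix, reduces the maximum over $k$ to one comparison.

*Lemma 2:*

(a) If $g_{n-1}(\theta)\le g_n(\theta)$, then $g_n(\theta)=\max_{k\le n}g_k(\theta)$.

(b) The hypothesis of (a) holds for all $\theta$ if $p\le1/(2n)$. It holds for all $\theta$ near $L(r_n)$ if $p\le1/(n+1)$.

We also use $\omega(t)=\log\log(1+e^t)$. Its derivative is $1/L(e^t/(1+e^t))$, so $\omega$ is concave.

*Theorem 4:* Let $z=\alpha r_n/(1-\alpha r_n)$ and $\Delta=\psi(r_n)-\psi(r_{n-1})$. If
$$a_{n-1}\log(1+e^\Delta z)\le a_n\log(1+z), \tag{7}$$
then
$$C=C^+=U=a_n[h(\alpha r_n)-\alpha h(r_n)]. \tag{8}$$
If (7) fails, then $C^+>F$.

For fixed $n$ and $p$, if (7) holds at one load, it holds at every higher load. It holds at all loads if $p\le1/(2n)$, and at all sufficiently high loads if $p\le1/(n+1)$.

**Proof:** Put $\theta=-f_n'(\mu)=\psi(r_n)+\log z$, so that $g_n(\theta)-\theta\mu=F$. As $\alpha\uparrow1$, $\theta$ increases to $L(r_n)$, which is less than $L(r_{n-1})$. By (4), condition (7) says exactly that $g_{n-1}(\theta)\le g_n(\theta)$. Lemma 2(a) then gives $U\le F$, which proves (8).

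Condition (7) can be written $\omega(\log z+\Delta)-\omega(\log z)\le\log(a_n/a_{n-1})$. Since $\Delta>0$, its left side decreases with the load. The two sufficient conditions follow from Lemma 2(b).

Now suppose that $g_{n-1}(\theta)>g_n(\theta)$. We construct a policy with $R(\xi)>F$.

*1) The policy.* We first find $x^\circ\le s_{n-1}$ with
$$(n-1)\lambda<x^\circ<\mu,\qquad f_{n-1}(x^\circ)+\theta x^\circ>g_n(\theta). \tag{9}$$
Since $y_{n-1}\ge y_n=\mu/a_n$ and $a_k/k$ strictly decreases, the maximizer $x^*=a_{n-1}y_{n-1}$ exceeds $(n-1)\lambda$. If $x^*<\mu$, take $x^\circ=x^*$.

Otherwise $f_{n-1}'(\mu)\ge-\theta=f_n'(\mu)$. As $f_k''(x)=-1/x-1/(a_k-x)$, the difference $f_{n-1}-f_n$ is strictly concave. It vanishes at $0$ and has nonnegative derivative at $\mu$, so it is positive at $\mu$. Any $x^\circ$ slightly below $\mu$ then satisfies (9).

For small $\delta>0$ put $\sigma=\lambda+\delta$ and $\beta=x^\circ/(n-1)-\sigma>0$. Let $\xi=x^\circ$ when $K=n-1$, and $\xi=K\sigma$ otherwise. This policy is feasible because $\sigma<p\hat p^{\,n-1}$, and it is stable by Lemma 1. All expectations below are stationary, and implied constants do not depend on $\delta$.

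The identity $\mathbb E\xi=\mu$ reads
$$\sigma\,\mathbb E[n-K]-(n-1)\beta\,\mathbb P(K=n-1)=n\delta .$$
Since $\sigma-(n-1)\beta\ge c_0:=\mu-x^\circ>0$, it follows that
$$\mathbb P(K<n)=\Theta(\delta). \tag{10}$$

*2) Two queues are rarely empty together.* We claim that $\mathbb P(K\le n-2)=o(\delta)$. The argument is modelled on the boundary property of reflected Brownian motion due to Reiman and Williams [11].

Let $\Gamma=(1+Q_1^2+Q_2^2)^{1/2}$. By convexity, its one-step increment is a gradient term plus a nonnegative remainder. The gradient is bounded, and each coordinate has drift $-\delta$ when $K=n$. By (10) and stationarity, the mean remainder is $O(\delta)$.

The steps $(1,0)$ and $(0,1)$ of $(Q_1,Q_2)$ each have probability at least $\lambda(1-\lambda)\hat p^{\,n}$. Their remainders sum to at least $1/(16\Gamma)$, because $\partial_1^2\Gamma=(1+Q_2^2)/\Gamma^3$, symmetrically for $\partial_2^2\Gamma$, and a unit step at most doubles $\Gamma$. Thus $\mathbb E[1/\Gamma]=O(\delta)$. Writing $S_I=\sum_{i\in I}Q_i$, symmetry gives
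$$\mathbb E[1/(1+S_I)]=O(\delta)\qquad(|I|\ge2). \tag{11}$$

Let $\ell=\delta^{-1/2}$, and let $\phi$ have derivative $\phi'(s)=(1-\log(1+s)/\log\ell)^+$. Let $d_I$ be the conditional drift of $S_I$. The Taylor remainder of $\phi(S_I)$ in one step is $O(1/((1+S_I)\log\ell))$. Stationarity and (11) therefore give $\mathbb E[\phi'(S_I)d_I]=o(\delta)$. Since $\phi'(s)\le\ell/(1+s)$, we also have $\mathbb E\phi'(S_I)=o(1)$.

If some queue in $I$ is empty, then $d_I\ge c_0-n\delta$. Otherwise $d_I\ge-n\delta-n\beta\sum_{j\notin I}\mathbf 1\{Q_j=0\}$. Put
$$m_I=\mathbb E[\phi'(S_I);\ \text{some queue in $I$ is empty}].$$
As $S_I=S_{I\cup\{j\}}$ when $Q_j=0$, we obtain
$$c_0m_I\le o(\delta)+n\beta\sum_{j\notin I}m_{I\cup\{j\}}.$$
Downward induction on $|I|$ gives $m_I=o(\delta)$ for $|I|\ge2$. The claim follows because $\mathbb P(Q_i=Q_j=0)\le m_{\{i,j\}}$.

*3) The gain.* We have
$$R(\xi)-F=\mathbb E[f_K(\xi)+\theta\xi-g_n(\theta)].$$
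The integrand is bounded. It is $O(\delta^2)$ when $K=n$, and by (9) it is a fixed positive number when $K=n-1$. By (10) and the claim, the expectation is positive for small $\delta$. ∎

*C. Comparison with the Earlier Bounds*

For $n=2$ and $p=0.2$, one of the cases plotted in [1], Theorem 4 applies at every load. The following values are in bits per slot.

| Load $\alpha$ | Upper bound of [1, Theorem 4] | Capacity (8) |
|---|---|---|
| 0.5 | 0.424 | 0.266 |
| 0.9 | 0.310 | 0.097 |

For $n=2$ and $p=0.4$, numerical evaluation of (7) gives the threshold $\alpha\approx0.73$.

For general $n$, the first term of the bound in [1, Theorem 5] equals $1/(1+\alpha(1-s_{n-1}))$, which exceeds half a bit. Telling Bob which slots contain a single attempt shows that $f_k\le s_k\log2$. Hence $U$ is at most half a bit whenever $p\le1/2$.

For $p\le1/(n+1)$, Theorem 4 gives the heavy-load law
$$C\sim(1-\alpha)\,a_n\log\frac1{1-r_n}\qquad(\alpha\to1).$$
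The achievable rate printed in [1, Theorem 2] has the larger order $(1-\alpha)\log\frac1{1-\alpha}$. The discrepancy comes from [1, Eq. (8)], a Z-channel formula whose argument is the frequency of the noisy input. It is evaluated there at the jamming frequency, although jamming is the noiseless input.

## V. HIDDEN CHANNELS WITH MANY LEGITIMATE USERS

When $n$ is large, Alice can hold the fraction of nonempty queues near a chosen value without observing the queues. For $u>0$ let $a(u)=1-e^{-u}$ and $s(u)=ue^{-u}$. Define $f(u,x)$ and $g(u,\theta)$ by (2) and (3), with $a(u),s(u)$ in place of $a_k,s_k$, and put $g(0,\theta)=0$. The following lemma is proved in the Appendix.

*Lemma 3:* For all $\theta$ and $G>0$, the function $g(\cdot,\theta)$ has a unique maximizer $u_\theta$ on $[0,G]$, and $0<u_\theta\le1$.

*Theorem 5:* Let $n\to\infty$ with $np\to G\in(0,\infty)$ and $n\lambda\to\bar\mu\in(0,Ge^{-G})$. Then $C$, $C^+$ and $U$ all converge to
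$$\Phi=\max\{f(u,\bar\mu):0<u\le G,\ s(u)\ge\bar\mu\}.$$
Moreover, for every $\bar\alpha<1$,
$$\lim_{n\to\infty}\ \sup_{0<p<1,\ 0<\alpha\le\bar\alpha}(U-C)=0. \tag{12}$$

The proof uses a mean-field analysis. Such limits for buffered ALOHA were studied in [12], and Lyapunov functions of the tail fractions of the queues are familiar from load balancing [13].

**Proof:** *1) The limit of the upper bound.* Let $G_1=\min\{G,1\}$, and let $x_\theta$ be the maximizing $x$ in $g(u_\theta,\theta)$. Uniqueness of the maximizers makes $u_\theta$ and $x_\theta$ continuous in $\theta$. As $f$ is bounded, $x_\theta\to0$ when $\theta\to-\infty$, and $x_\theta\to s(G_1)>\bar\mu$ when $\theta\to\infty$. Choose $\theta$ with $x_\theta=\bar\mu$. Then
$$\Phi\le\max_{u\le G}g(u,\theta)-\theta\bar\mu=f(u_\theta,\bar\mu)\le\Phi .$$
The quantity $g_k(\theta)$ is a continuous function of $(a_k,s_k)$, and $(a_k,s_k)-(a(kp),s(kp))\to0$ uniformly in $k\le n$. Hence $\limsup U\le\Phi$. It remains to prove $\liminf C\ge\Phi$.

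*2) The frames.* Fix a small $\eta>0$. Since $\Phi\ge f(G,\bar\mu)>0$, we have $s(u_\theta)>\bar\mu$. We can therefore choose $u^*<u^\dagger<G_1$ such that $f(u^*,\bar\mu)>\Phi-\eta$ and $q=1-\bar\mu/s(u^*)$ is a positive rational.

Each frame begins with $m_1$ slots in which Alice only listens. If at most $m_1a(u^\dagger)$ of them are active, she sends an inner codeword in the rest of the frame. Otherwise she stays silent. Define
$$\chi(u)=\mathbb P\{\mathrm{Bin}(m_1,a(u))\le m_1a(u^\dagger)\},\qquad\nu(u)=e^{-u}(1-q\chi(u)).$$
The function $\chi$ is decreasing, with
$$\chi'(u)=-m_1e^{-u}\,\mathbb P\{\mathrm{Bin}(m_1-1,a(u))=\lfloor m_1a(u^\dagger)\rfloor\}.$$
As $m_1\to\infty$, Hoeffding's inequality gives $\chi\to1$ and $\chi'\to0$ uniformly on $[0,u^*]$, and $\chi(G_1)\to0$.

The function $u\nu(u)$ strictly increases on $[0,G_1]$ and is at least $\bar\mu$ at $u^*$. On $[G_1,G]$ it is at least $s(G)(1-q\chi(G_1))$. So we can fix $m_1$ large enough that the following hold.

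(i) On $[0,G]$, the function $u\nu(u)-\bar\mu$ has a single zero $u_0\le u^*$. It is negative before $u_0$ and positive after.

(ii) The function $\nu$ decreases on $[0,u_0]$.

(iii) We have $\chi(u_0)\ge1-\eta$ and $f(u_0,(1-q)s(u_0))>\Phi-2\eta$.

For (iii), note that $u_0\to u^*$ as $m_1\to\infty$. Properties (i) and (ii) imply $G\nu>\bar\mu$ on $[0,G]$.

Now fix a large frame length $m\ge1/\eta$ with $qm$ an integer. The constant-composition coding theorem [14] provides $M\ge e^{m(\Phi-3\eta)}$ inner codewords of length $m-m_1$, each with exactly $qm$ ones, whose maximal error is at most $\eta$ on the memoryless channel with parameters $a(u_0),s(u_0)$.

*3) One frame as $n\to\infty$.* Let $u=GK/n$ at the start of a frame. The number of arrivals and departures in the frame has bounded second moment. Consequently its sequence of zero, single and multiple attempts is within $o(1)$, in total variation, of the i.i.d. sequence with parameters $a(u),s(u)$. All estimates in this step are uniform in the starting state and the codeword.

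The expected number of slots with $X=0$ is $m(1-q\chi(u))+o(1)$. In each of them, a nonempty queue is served with probability $p\hat p^{\,K_t-1}$. A queue of length at least $m$ thus has drift $\frac mn(\bar\mu-G\nu(u)+o(1))$. For large $n$ this is uniformly negative, so Lemma 1 applies to every way of selecting the inner codewords.

Let $z_j$ be the fraction of queues of length at least $j$, so that $z_0=1$ and $z_1=u/G$. Counting crossings between the levels $j-1$ and $j$ gives, for the change over the frame,
$$\mathbb E\,\Delta z_j=\frac mn\big[\bar\mu(z_{j-1}-z_j)-G\nu(u)(z_j-z_{j+1})\big]+\epsilon_j,\qquad j\ge1. \tag{13}$$
Here $\sum_j|\epsilon_j|=o(1/n)$. Indeed, simultaneous arrival and service at one queue contribute $O(n^{-2})$ in total, as does the movement of $(z_j)$ within the frame. Also $\mathbb E\sum_j(\Delta z_j)^2=O(n^{-2})$.

*4) Concentration.* Let the inner codewords be i.i.d. and uniform. Let $\Lambda$ be a weak limit point of the stationary law of $u$ as $n\to\infty$. Equating departures and arrivals gives
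$$\int u\nu(u)\,d\Lambda=\bar\mu. \tag{14}$$

For $\rho\in(0,1)$ put $e_j=z_j-\rho^j$, $\varphi(e)=(e^+)^2$ and $V=\sum_{j\ge1}\varphi(e_j)$. Then $0\le V\le|Q|/n$, so $V$ is integrable. With $\nu_0=\bar\mu/\rho$, the bracket in (13) equals
$$\bar\mu(e_{j-1}-e_j)+\nu_0(e_{j+1}-e_j)+(\nu_0-G\nu(u))(z_j-z_{j+1}).$$
Multiply by $\varphi'(e_j)\in[0,2]$, use $\varphi'(e)(e'-e)\le\varphi(e')-\varphi(e)$, and sum over $j$. Since $e_0=0$, the sums telescope, and the result is at most $-\nu_0\varphi(e_1)+2(\nu_0-G\nu(u))^+$.

We also have $\varphi(e+d)\le\varphi(e)+\varphi'(e)d+d^2$, and the stationary drift of $V$ is zero. Therefore
$$\nu_0\int\varphi(u/G-\rho)\,d\Lambda\le2\int(\nu_0-G\nu(u))^+\,d\Lambda. \tag{15}$$

Let $u_1$ minimize $\nu$ on the support of $\Lambda$, and take $\rho=\bar\mu/(G\nu(u_1))<1$. The right side of (15) vanishes, so the support lies in $[0,\bar\mu/\nu(u_1)]$. In particular $u_1\nu(u_1)\le\bar\mu$, and (i) gives $u_1\le u_0$. By (ii), $\bar\mu/\nu(u_1)\le u_0$. The support thus lies in $[0,u_0]$. Now (14) and (i) force $\Lambda$ to be the point mass at $u_0$.

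*5) The outer code.* By Steps 2–4, for large $n$ the stationary probability that Bob's inner decoder errs in a frame is at most $3\eta$. This includes the frames in which Alice stays silent. Fix such an $n$.

Draw $\lfloor M^{(1-4\eta)N}2^{-N}/N\rfloor$ independent outer codewords, each consisting of $N$ independent uniform inner codewords. Bob looks for the unique outer codeword that differs from his inner decisions in at most $4\eta N$ frames. The probability that some false codeword qualifies is at most $1/N$. From each fixed state of the recurrent class, the true codeword qualifies with probability tending to one, by the ergodic theorem.

Given $\epsilon>0$, Lemma 1 provides a finite set of states, independent of $N$ and of the outer code, in which each block starts with probability at least $1-\epsilon$. For large $N$, some outer code has error probabilities summing to at most $\epsilon$ over these starting states. Using this code in every block gives a stable scheme with error at most $2\epsilon$. Its rate is at least $(1-4\eta)(\Phi-3\eta)-\eta$. Letting $\eta\to0$ proves $\liminf C\ge\Phi$.

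*6) Uniformity.* If (12) failed, it would fail along a sequence on which $np$ converges in $[0,\infty]$ and $\alpha$ converges in $[0,\bar\alpha]$. If both limits are positive and finite, the result just proved applies. In every other case $\mu\to0$. Since $f_k\le h$ and $h$ is concave, $U\le h(\mu)\to0$ in those cases. ∎

## VI. CONCLUSION

Under condition (7), and in particular at every load when $p\le1/(2n)$, the hidden capacity is attained by keeping all queues backlogged and jamming a fraction $1-\alpha$ of the transmissions. Feedback and knowledge of the queues then add nothing. Outside this condition, informed users can do strictly better, and their capacity is given by Theorem 3. With many users and loads bounded away from one, carrier sensing alone recovers the informed capacity up to a vanishing gap.

For a fixed $n$ at which (7) fails, we have not determined the uninformed capacity. It lies between $F$ and $C^+$.

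## APPENDIX

We prove Lemmas 2 and 3 by making $k$ a continuous variable. Fix $\theta$. Put $\tau=-\log\hat p$ for Lemma 2 and $\tau=0$ for Lemma 3. Let $b(u)=u/(e^u-1)$, with $b(0)=1$. For $u>\tau$ set
$$a=1-e^{-u},\qquad r=b(u)/b(\tau),\qquad s=ar,$$
and define $y$ and $g$ by (4). If $\tau>0$, these are $y_k$ and $g_k$ at $u=k\tau$. If $\tau=0$, then $g=g(u,\theta)$. Both $r$ and $y$ decrease in $u$. Define
$$v=u+b-1,\qquad w=\frac vb=e^u-\frac{e^u-1}u,\qquad B=L(r)w,\qquad D=L(y)-B.$$

*A. The Sign of the Derivative*

Direct differentiation gives $ua'/a=b$, $ur'/r=-v$ and $r\psi'(r)=-L(r)$. In the first case of (4), $ug'=abyD$. In the second, $ug'=\theta sb(1-w)$ and $D=L(r)(1-w)$. The two expressions agree at $\theta=L(r)$. So $g'$ has the sign of $D$. Since $w-1=(u-1)/b$ and $y\le r$, we have $D<0$ for $u>1$.

We claim that $D$ strictly decreases for $u\ge2\tau$. In this range
$$r\le\frac{b(u)}{b(u/2)}=\frac2{e^{u/2}+1}=1-\tanh(u/4). \tag{16}$$
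Comparing power series gives $L(r)\ge2/(2-r)$. Hence
$$\frac{rL'(r)}{L(r)}=\frac1{(1-r)L(r)}-1\le\frac r{2(1-r)}\le\frac2u .$$
Put $\kappa=v/u$. Since $v=\frac u2+\frac u2\coth\frac u2-1$, we have $0<\kappa\le\frac12+\frac u{12}$. Also $uw'/w=u+1/\kappa-1$. Using $1/\kappa\ge4-4\kappa$, we find
$$\frac{uB'}B\ge u+\frac1\kappa-1-2\kappa\ge u+3-6\kappa\ge\frac u2>0 .$$
As $L(y)$ decreases, the claim follows.

With $\tau=0$ this proves Lemma 3, since $g(u,\theta)>0=g(0,\theta)$ for $u>0$.

*B. The State with One Nonempty Queue*

Let $\tau>0$. We show that
$$D(2\tau)\ge0\quad\Longrightarrow\quad g_1<g_2. \tag{17}$$
The hypothesis forces $2\tau\le1$, so $p<2/5$ and $r_2>3/4$. Recall that $g_1=p\log(1+e^\theta)$.

If $\theta\ge L(r_2)$, then $\theta>1.8$, and $g_1\le p(\theta+e^{-\theta})<1.1\,p\theta<2p\hat p\theta=g_2$.

If $\theta<L(r_2)$, the concavity of $\omega$ gives
$$\log\frac{g_2}{g_1}=\log(2-p)+\omega(\theta-\psi(r_2))-\omega(\theta)\ge\log(2-p)-\frac{\psi(r_2)}{L(y_2)}.$$
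For $p\le1/4$ this is positive, because $L\ge1$ and $\psi(r_2)\le\psi(6/7)<0.48<\log(7/4)$.

For $1/4\le p\le2/5$ we use $L(y_2)\ge B(2\tau)$. Let $\gamma=1-r_2=\tanh(\tau/2)$, so that $\psi(r_2)=\gamma(L(\gamma)+L(r_2))$. It suffices to prove
$$1+\frac{L(\gamma)}{L(1-\gamma)}<\frac{\log(1+\hat p)}{\hat p}\,A(\tau),\qquad A(\tau):=\frac{e^{-\tau}w(2\tau)}{\tanh(\tau/2)}=\frac{e^\tau-\tau^{-1}\sinh\tau}{\tanh(\tau/2)}. \tag{18}$$
The last numerator, divided by $\tau$, is a power series with positive coefficients, and $\tau/\tanh(\tau/2)$ increases. So $A$ increases, and both sides of (18) increase with $p$. At $p=2/5$ the left side is $1+L(1/4)/L(3/4)<1.63$. At $p=1/4$ we have $w(2\tau)=0.4259\ldots$, and the right side is $7w(2\tau)\log(7/4)>1.66$. This proves (17).

*C. Proof of Lemma 2*

Part (a) is trivial for $n=2$. For $n\ge3$, the inequality $g_{n-1}\le g_n$ gives a point of $((n-1)\tau,n\tau)$ at which $D\ge0$. Then $D>0$ on $[2\tau,(n-1)\tau]$. Together with (17), this yields $g_1<g_2\le\dots\le g_{n-1}\le g_n$.

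For part (b), the same reasoning shows that it is enough to prove $D(n\tau)>0$.

If $p\le1/(n+1)$, then $n\tau\le n\log(1+1/n)<1$. At $\theta=L(r_n)$ we get $D(n\tau)=L(r_n)(1-w(n\tau))>0$, and this persists for nearby $\theta$.

If $p\le1/(2n)$, then $u=n\tau\le\frac12L(\frac1{2n})\le2\log(4/3)$. With $\gamma=\tanh(u/4)$, inequality (16) gives
$$B(u)\le L(1-\gamma)w(u)=\frac{-\gamma\log\gamma}{1-\gamma}\;e^{u/2}A(u/2).$$
Each factor on the right increases with $u$. At $u=2\log(4/3)$ the product is $\frac76\log7\times0.4259\ldots<0.97$. Since $L(y)\ge1$, we conclude that $D(n\tau)>0$ for every $\theta$. ∎
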